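# Provably Dimension-Optimal Learning of Markov Equilibria via Reward-Agnostic Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent linear function approximation lets many agents learn an equilibrium of a large Markov game without enumerating their joint actions. Its cost in the feature dimension $d$ has been unknown. With $A$ actions per player, the best online bounds of order $1/\epsilon^2$ for a Markov coarse correlated equilibrium scale as $d^5$ or $d^4A^5$. We show that for small $\epsilon$ the optimal number of episodes is $d^2\min\{d,\log A\}/\epsilon^2$, up to logarithms and polynomial factors in the horizon and the number of players. Our algorithm adapts an idea from preference-based reinforcement learning: it calibrates a short list of experiments on reward-free trajectories, and freezes the list before collecting payoffs. The matching lower bound has horizon three and polylogarithmically many players. It also shows that tabular games with $S$ states and two actions per player require $\Omega(S^2/\epsilon^2)$ episodes, although $\widetilde O(S/\epsilon^2)$ suffice for a non-Markov equilibrium.

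## 1 Introduction

In multi-agent reinforcement learning, the number of joint actions is exponential in the number of players. V-learning avoids this growth in tabular games. It finds a coarse correlated equilibrium (CCE) from $\widetilde O(H^5SA/\epsilon^2)$ episodes, where $H$ is the horizon (Jin et al., 2021; Song et al., 2022). Its output is not Markov, since the players must carry a shared random index through the episode. For a Markov CCE, the best known bound is $\widetilde O(H^6S^2A/\epsilon^2)$ (Wang et al., 2023; see also Cui et al., 2023).

Cui et al. (2023) and Wang et al. (2023) also extended the theory to large state spaces. They gave each player $d$ features that depend only on the state and her own action. Here the gap is wider. The best online bound with rate $1/\epsilon^2$ and no polynomial dependence on $A$ scales as $d^5$ (Dai et al., 2024), whereas a single agent needs only $d^2$ (He et al., 2023). To our knowledge, two questions have remained open. What is the right dependence on $d$? Is the second factor of $S$ needed even in the tabular case?

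We answer both, starting from the experimental design that Zhan et al. (2023) developed for learning from human preferences. They select policies by an elliptical norm computed without rewards, freeze the selection, and only then collect the expensive feedback. In a game, the expensive feedback consists of payoff samples, which become stale whenever the opponents change strategy. The geometry of a frozen experiment does not change. It can therefore be measured once and used in every later equilibrium computation.

The paper makes three contributions.

- **An upper bound.** The algorithm DECREE finds a Markov CCE of an $m$-player game from $\widetilde O(m^2H^6d^2(\min\{d,\log A\}+m)/\epsilon^2)$ episodes. It runs in polynomial time, needs no simulator, and has no dependence on the number of states.
- **Reuse across rewards.** One design serves all games that share the same dynamics. Over many reward functions, the cost per game falls by a factor of order $mHd$.
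- **A matching lower bound.** Every algorithm, even a centralized one, needs $\Omega(d^2\min\{d,\log A\}/\epsilon^2)$ episodes. In particular, the $S^2$ in the tabular bounds cannot be improved.

### 1.1 Related Works

Daskalakis et al. (2023) first learned Markov CCEs online without exponential dependence on $m$, at a cost scaling as $S^3/\epsilon^3$. Their method and its successors alternate between solving the game backwards and enlarging a policy cover, and we keep this outer loop. Wang et al. (2023) introduced perturbed-leader updates to this setting. Stronger access gives better rates. With a generative model, the tabular cost is linear in $S$ (Li et al., 2022). With resets to visited states, Fan et al. (2024) obtain a rate scaling as $d^2\min\{\log S,dA\}/\epsilon^2$.

Experimental design has also been used in contextual bandits (Zanette et al., 2021) and linear MDPs (Wagenmaker and Jamieson, 2022). Our analysis borrows Gaussian smoothing (Abernethy et al., 2014; Cohen and Hazan, 2015), uncertainty-dependent sample weights (He et al., 2023), and domination of occupancy measures (Xie et al., 2023).

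The lower bound hides a path, as in query lower bounds for fixed points and Nash equilibria (Hirsch et al., 1989; Babichenko, 2016). It uses states as gates (Daskalakis et al., 2023), shifted copies of a comparison to avoid ties (Daskalakis et al., 2009), and the hypercube instance familiar from linear bandits. The new ingredient is a mechanism that forces every *Markov* CCE to the end of the path, with a fresh estimation problem at each link.

## 2 Preliminaries

### 2.1 Markov Games with Independent Linear Features

There are $m$ players and $H$ steps, with disjoint countable state sets $\mathcal S_1,\dots,\mathcal S_H$. Each player has at most $A$ actions, where $A\ge2$. The first state is drawn from a fixed distribution. When the joint action $a$ is played at $s\in\mathcal S_h$, player $i$ receives a random reward in $[0,1]$ with mean $r_i(s,a)$, and the next state is drawn from $P(\cdot\mid s,a)$. Values after step $H$ are zero.

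**Policies and value functions.** A *Markov policy* $\pi$ assigns a distribution over joint actions to each state. It may correlate the players, but it uses fresh randomness at every step. Let $V_i^\pi$ be the expected return of player $i$. Let $V_i^{\dagger,\pi}$ be her optimal return in the MDP obtained when the others follow the marginal $\pi_{-i}$.

**Independent linear features.** Player $i$ knows a map $\phi_i(s,a_i)\in\mathbb R^d$ with $\|\phi_i\|\le1$. For $\theta\in\mathbb R^d$, her *greedy policy* $\mathrm{gr}_i(s,\theta)$ maximizes $\langle\phi_i(s,\cdot),\theta\rangle$, with ties broken in a fixed order. We use the completeness condition of Wang et al. (2023), which constrains only greedy opponents.

**Assumption 1.** There is a known $B\ge1$ with the following property. For all $i$, $h$, $(\theta_j)_{j\ne i}$ and $V:\mathcal S_{h+1}\to[0,H]$, some $q$ with $\|q\|\le B$ satisfies
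$$(r_i+PV)\big(s,a_i,(\mathrm{gr}_j(s,\theta_j))_{j\ne i}\big)=\langle\phi_i(s,a_i),q\rangle\qquad\text{for all } s\in\mathcal S_h\text{ and all } a_i .$$

By averaging, the same holds when the $\theta_j$ are random and independent of $s$. One-hot features recover tabular games.

**Notation.** We write
$$w=\min\{d,\log A\},\qquad \iota=\log\frac{e\,mdHB}{\epsilon\delta},\qquad \|x\|_M=\sqrt{x^\top Mx}.$$
The symbol $\widetilde O$ hides powers of $\iota$ only.

### 2.2 Learning Markov Equilibria

The learner chooses the actions of all players in a sequence of episodes and observes states and rewards. Every episode begins at the initial distribution.

**Definition 1.** A Markov policy $\pi$ is an *$\epsilon$-Markov CCE* if $V_i^{\dagger,\pi}-V_i^\pi\le\epsilon$ for every $i$.

## 3 Algorithm: DECREE

Fix $\epsilon,\delta\in(0,1)$ and a sufficiently large universal constant $C$. The parameters are
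$$\alpha=\frac{\epsilon}{40H},\qquad R=\sqrt{H/\alpha},\qquad\lambda=(\alpha/B)^2,\qquad D=\lceil2d\log_2(2/\lambda)\rceil,$$
$$N=\Big\lceil\frac{Cd\iota^2H^2}{\alpha^2}\Big\rceil,\qquad\tau=\Big\lceil\frac{C(w+m\iota)H^2}{\alpha^2}\Big\rceil,\qquad T=D\tau,\qquad\eta=H\sqrt{DT}.$$

**Definition 2 (Experiment).** An experiment for player $i$ at step $h$ is a pair $e=(\pi,\Lambda)$ consisting of a Markov policy and a positive definite matrix. Let $\ell_\Lambda(s)=\max_{a_i}\|\phi_i(s,a_i)\|_{\Lambda^{-1}}$. Let $a_e(s)$ attain this maximum, and let $\phi_e(s)$ be its feature. Define
$$\omega_e(s)=\min\{1,R^2/\ell_\Lambda(s)^2\},\qquad\Sigma_e=\mathbb E_\pi\big[\omega_e(s_h)\phi_e(s_h)\phi_e(s_h)^\top\big].$$
To *run* $e$, all players follow $\pi$ before step $h$, and player $i$ then plays $a_e(s_h)$.

The weights ensure that
$$\omega_e\|\phi_e\|_{\Lambda^{-1}}^2=\min\{\ell_\Lambda^2,R^2\},\qquad\omega_e\|\phi_e\|_{\Lambda^{-1}}\le R.\tag{1}$$

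### 3.1 Algorithm

**Algorithm 1. DECREE: Design for Coarse Correlated Equilibria**

1. For every $(i,h)$, create an empty list $\mathcal D_{i,h}$ and set $\Lambda_{i,h}=\lambda I$.
2. Compute $\widehat\pi$ with Algorithm 2.
3. Execute $\widehat\pi$ for two batches of $N$ episodes, recording only the states.
4. For every $(i,h)$:
   - Form the experiment $e=(\widehat\pi,\Lambda_{i,h})$, using a copy of the current matrix.
   - Let $\widehat\Sigma'_e$ and $\widehat\Sigma_e$ be the empirical versions of $\Sigma_e$ on the first and second batch.
   - If $\operatorname{tr}(\Lambda_{i,h}^{-1}\widehat\Sigma'_e)>5$, append $e$ to $\mathcal D_{i,h}$ and add $\widehat\Sigma_e$ to $\Lambda_{i,h}$.
5. If no list grew, return $\widehat\pi$. If some list has more than $D$ entries, abort. Otherwise go to Line 2.

**Algorithm 2. DECREE-solve**

Set $\overline V_{i,H+1}=0$. For $h=H,\dots,1$:

1. Set $\Theta_i^0=0$ for every $i$. In round $t$, the policy $\pi_j^t$ draws a fresh $\xi\sim\mathcal N(0,\Lambda_{j,h}^{-1})$ and plays $\mathrm{gr}_j(s,\Theta_j^{t-1}+\eta\xi)$.
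2. For $t=1,\dots,T$ and each player $i$:
   - Draw a uniform position in $[D]$. If $\mathcal D_{i,h}$ has no entry there, set $v_i^t=0$.
   - Otherwise run that entry $e$, with the opponents using $\pi_{-i}^t$ at step $h$. Observe the state $s$, the reward $y$ of player $i$, and the next state $s'$. Set
   $$v_i^t=D\,\omega_e(s)\,\Lambda_{i,h}^{-1}\phi_e(s)\,\big(y+\overline V_{i,h+1}(s')\big).$$
   - Set $\Theta_i^t=\Theta_i^{t-1}+v_i^t$.
3. On $\mathcal S_h$, define $\widehat\pi=\frac1T\sum_t\pi_1^t\times\dots\times\pi_m^t$ and
$$\overline V_{i,h}(s)=\mathrm{Clip}_{[0,H-h+1]}\Big(\max_{a_i}\langle\phi_i(s,a_i),\Theta_i^T/T\rangle+3\alpha\,\ell_{\Lambda_{i,h}}(s)\Big).$$

Each iteration of Algorithm 1 has three steps.

**Step 1: Collection of payoffs on a frozen design (Line 2).** The sampling distribution and the matrices stay fixed throughout Algorithm 2. The perturbation $\xi$ has the same shape as the covariance bound on the payoff estimates. As a result, the regret at a state is governed by the Gaussian width of its action set, which is the source of the factor $w$.

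**Step 2: Reward-free test (Line 4, first batch).** The values $\overline V$ are optimistic, so it is enough to check coverage along $\widehat\pi$ itself. Each failed test doubles a determinant. Every list therefore stays of length $\widetilde O(d)$.

**Step 3: Reward-free calibration (Line 4, second batch).** The estimates $v_i^t$ are nearly unbiased only if $\Lambda_{i,h}$ is accurate for every payoff vector that the opponents might induce. We spend $\widetilde O(d^2H^4/\epsilon^2)$ trajectories per list on this requirement. Since it involves no rewards, the cost is paid once over the whole run.

### 3.2 Analysis

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, DECREE returns an $\epsilon$-Markov CCE. It uses at most
$$\widetilde O\Big(\frac{m^2H^6d^2\,(w+m)}{\epsilon^2}\Big)$$
episodes.

More generally, suppose that $J$ games satisfy Assumption 1 with the same dynamics and features. Solve them in turn, keeping the lists and matrices and replacing $\delta$ by $\delta/J$. With probability at least $1-\delta$, all $J$ outputs are $\epsilon$-Markov CCEs. The total number of episodes is $\widetilde O\big((J+mHd)\,mH^5d\,(w+m)/\epsilon^2\big)$.

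Appendix A contains the proof. Given access to the features, the running time is polynomial in $A$ and in the episode bound. The table compares online guarantees, omitting logarithms and polynomial factors in $m$ and $H$. Each earlier work assumes linearity for the policy class that its own algorithm generates.

| Result | Episodes |
|---|---|
| Cui et al. (2023) | $d^4/\epsilon^4$ |
| Wang et al. (2023) | $d^4A^5/\epsilon^2$ |
| Dai et al. (2024) | $d^5/\epsilon^2$ |
| **Theorem 1** | $d^2\min\{d,\log A\}/\epsilon^2$ |
| **Theorem 2 (lower bound)** | $d^2\min\{d,\log A\}/\epsilon^2$ |

In these units, one call to Algorithm 2 costs $dw/\epsilon^2$. The other factor of $d$ counts how often the design must grow. Zhan et al. (2023) complete their design before requesting any feedback, and one might hope to remove this factor by doing the same. The next section shows that no method can remove it.

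## 4 A Matching Lower Bound

### 4.1 Construction

The game contains $n$ vaults, each opened by a secret joint action. If a Markov policy opens vault $r$ and no later one, the incentives lead some players to announce a secret name for $r$. That name activates a new bandit problem at each start state. Solving these problems sends the game to vault $r+1$ so often that an equilibrium must open it too. An equilibrium must therefore open the last vault, while a learner can discover the names only one at a time.

Let $k\le n$ be powers of two, and let $\epsilon\le n^{-8}$. Put
$$L=\lceil32\log(1/\epsilon)\rceil,\qquad g=512\epsilon,\qquad p=\frac1{12n^4},\qquad\rho_{b,u}=\frac14+\frac{2u-b}{8n}$$
for $b\in\{0,1\}$ and $u\in[n]$. Note that $\rho_{b,u}\in(1/4,1/2]$.

We specify rewards in $[-1,1]$, and unspecified rewards are zero. The actual game applies $x\mapsto(1+x)/2$ to every reward. An $\epsilon$-Markov CCE thus allows a gain of at most $2\epsilon$ in the signed rewards.

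For $v\in[n]$, let $\mathcal P(v)$ be the partition of $[v]$ into dyadic intervals of distinct lengths given by the binary expansion of $v$. For $u\le v$, let $I(u,v)$ be the member of $\mathcal P(v)$ that contains $u$. Two strings in $\{\pm1\}^L$ are *close* if they differ in at most $L/8$ positions.

**States.**

- Step 1 has two *banks* $b\in\{0,1\}$ of $n/k$ start states each. The initial state is uniform.
- Step 2 has *gates* $y_{b,u}$ for $b\in\{0,1\}$ and $u\in[n]$, *corridors* numbered $1,\dots,n$, and a sink.
- Step 3 has *vaults* $x_1,\dots,x_n$ and a sink.

Corridor $v$ leads to $x_v$. All unassigned transition probability goes to the next sink.

**Players.** A team has $L$ players, indexed by $j$. Each player's action has an effect at only one step.

| Role | Number | Step | Actions |
|---|---|---|---|
| Namers | one team | 1 | $\pm1$ |
| Locksmiths | one team per bank | 1 | $\{\pm1\}^k$ |
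| Judge | one player | 2 | $\{0,1\}$ |
| Couriers | one team per length $1,2,4,\dots,n$ | 2 | $\pm1$ |
| Keepers | one team | 3 | $\pm1$ |

**Secrets.** The following strings are independent and uniform in $\{\pm1\}^L$:

- $\mathsf{name}_u$ and $\mathsf{code}_u$, for $u\in[n]$;
- $\mathsf{tok}_I$, for each dyadic interval $I\subseteq[n]$;
- $\mathsf{key}_{s,c,u}$, for each start state $s$, each $c\in[k]$ and $0\le u<n$.

The string $\mathsf{name}_0$ is all ones.

**At a start state $s$ of bank $b$.** Let $a_j$ be the namers' actions and $\bar a$ their average. Let $a_{j,c}$ be the actions of the locksmiths of bank $b$.

- Namer $j$ receives $a_jp/(2L)$. Each gate $y_{b,u}$ is entered with probability $p(2+\bar a)$.
- The least $u<n$ for which the namers play $\mathsf{name}_u$, if there is one, is *selected*. Locksmith $j$ of bank $b$ then receives an independent $\pm1$ reward with mean $\frac gk\sum_ca_{j,c}\,\mathsf{key}_{s,c,u}(j)$.
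- For each $c\in[k]$, take the least $u$ for which $(a_{j,c})_j$ is close to $\mathsf{key}_{s,c,u}$. If there is one, add $1/(2k)$ to the probability of corridor $u+1$. This rule ignores the namers.

**At a gate $y_{b,u}$.** Let $a^\circ$ be the judge's action. Let $\bar a_I$ be the average action of the courier team for length $|I|$.

- The judge receives $-a^\circ\rho_{b,u}/(3n)$.
- Each vault $x_v$ with $v\ge u$ is entered with probability $(1+a^\circ+\bar a_{I(u,v)})/(3n)$.
- The gate *fires* if $a^\circ=1$ and, for some dyadic $I\ni u$, the team for length $|I|$ plays $\mathsf{tok}_I$. Namer $j$ then receives $(\mathsf{name}_u(j)-\mathsf{name}_{u-1}(j))/2$.

**At a vault $x_v$.**

- Keeper $j$, playing $a_j$, receives an independent $\pm1$ reward with mean $g\,a_j\,\mathsf{code}_v(j)$.
- The vault *opens* if the keepers' string is close to $\mathsf{code}_v$. The judge then receives $1$. Also, for each $I\in\mathcal P(v)$, courier $j$ of the team for length $|I|$ then receives $\mathsf{tok}_I(j)$.

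### 4.2 Analysis

**Theorem 2.** There are universal constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $A\ge2$ and $0<\epsilon\le d^{-8}$. There is a family of games with $H=3$, $m=O(\log d\cdot\log(1/\epsilon))$, at most $A$ actions per player, and common $d$-dimensional features satisfying Assumption 1 with $B=4\sqrt d$. Every algorithm that uses at most
$$c_0\,\frac{d^2\min\{d,\log A\}}{\epsilon^2}$$
episodes returns an $\epsilon$-Markov CCE with probability at most $1/10$ on some game of the family. Each game has at most $d$ states.

Appendix B contains the proof. The games are linear against *all* Markov opponents, so the bound also applies to the stronger versions of Assumption 1. Since $m$ is polylogarithmic, Theorems 1 and 2 match up to logarithms on this family.

Taking $A=2$ and $d=S$ gives the tabular lower bound $\Omega(S^2/\epsilon^2)$. On the same games, V-learning finds a non-Markov CCE from $\widetilde O(S/\epsilon^2)$ episodes. The generative-model algorithm of Li et al. (2022) finds a Markov CCE from $\widetilde O(S/\epsilon^2)$ samples. The extra factor of $S$ is thus caused by requiring a Markov policy and online access together.

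## 5 Summary

We determined how the cost of learning a Markov CCE depends on the feature dimension and the number of actions. A frozen design with reward-free calibration attains $d^2\min\{d,\log A\}/\epsilon^2$, and a chain of hidden estimation problems shows that this is necessary. We do not claim that the powers of $m$ and $H$ are optimal. The lower bound requires $\epsilon\le d^{-8}$ and polylogarithmically many players, so it leaves room for better rates with a fixed number of players.

## A Proof of Theorem 1

The abort rule limits Algorithm 1 to $M=mHD+1$ iterations. Each uses at most $mHT+2N$ episodes. Since $D=O(d\iota)$, this gives the stated episode bound. It remains to prove correctness. The first lemma concerns the test.

**Lemma 1.** With probability at least $1-\delta/4$, the algorithm does not abort, and its output satisfies $\mathbb E_{\widehat\pi}\min\{\ell_{\Lambda_{i,h}}(s_h)^2,R^2\}\le11$ for all $i,h$.

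Next, define
$$\Gamma_{i,h}=\sum_{e\in\mathcal D_{i,h}}\Sigma_e,\qquad\mathcal Q_{i,h}=\{q:\|q\|\le B,\ |\langle\phi_i(s,a_i),q\rangle|\le H\text{ for all }s\in\mathcal S_h,\ a_i\}.$$
Dropping the indices, call a list *calibrated* if
$$\Gamma\preceq2\Lambda\qquad\text{and}\qquad\|(\Lambda-\Gamma)q\|_{\Lambda^{-1}}\le2\alpha\quad\text{for all }q\in\mathcal Q.\tag{2}$$

**Lemma 2.** With probability at least $1-\delta/4$, every list is calibrated at every call to Algorithm 2.

For a given call, write $\overline Q_{i,h}=r_i+P\overline V_{i,h+1}$. Call $s\in\mathcal S_h$ *accurate for $i$* if
$$\max_{a_i}\mathbb E_{a_{-i}\sim\widehat\pi_{-i}(s)}\overline Q_{i,h}(s,a)\ \le\ \overline V_{i,h}(s)\ \le\ \mathbb E_{a\sim\widehat\pi(s)}\overline Q_{i,h}(s,a)+7\alpha\,\ell_{\Lambda_{i,h}}(s).\tag{3}$$
Put $\beta=\log\big(24(2d)^mmH^2M/(\alpha\delta)\big)=O(m\iota)$.

**Lemma 3.** Condition on the history before stage $h$ of a call to Algorithm 2, and suppose $\mathcal D_{i,h}$ is calibrated. Each fixed $s\in\mathcal S_h$ is accurate for $i$ with probability at least $1-6e^{-\beta}$.

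The policy at earlier steps depends on the noise at step $h$, so it could steer toward inaccurate states. The last lemma limits this effect. Call an action *admissible* at $s$ if some greedy policy plays it there.

**Lemma 4.** There are measures $\nu_h$ of total mass at most $(2d)^m$, depending only on the dynamics and features, with the following property. Whenever all players use admissible actions, $\Pr(s_h=s)\le\nu_h(s)$ for all $h$ and $s$.

Let $F_{i,h}$ be the set of states that are inaccurate for $i$. For a calibrated list, Lemma 3 gives $\mathbb E\,\nu_h(F_{i,h})\le6(2d)^me^{-\beta}$. Apply Markov's inequality and a union bound over the $mHM$ combinations of player, step and call. Outside an event of probability $\delta/4$, every calibrated list then satisfies
$$\nu_h(F_{i,h})\le\alpha/H.\tag{4}$$
From now on assume (4) and the conclusions of Lemmas 1 and 2, and consider the last call.

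At each step, $\widehat\pi_{-i}$ is a mixture of greedy profiles. By Assumption 1, the optimal action values of player $i$ against it are linear. She therefore has a greedy best response. Telescoping along this response and using (3), (4) and Lemma 4 gives
$$V_i^{\dagger,\widehat\pi}-\mathbb E\overline V_{i,1}(s_1)=\sum_h\mathbb E\big[\overline Q_{i,h}(s_h,a_h)-\overline V_{i,h}(s_h)\big]\le\sum_hH\nu_h(F_{i,h})\le H\alpha.$$
Telescoping along $\widehat\pi$ in the same way gives
$$\mathbb E\overline V_{i,1}(s_1)-V_i^{\widehat\pi}\le H\alpha+\sum_h\mathbb E_{\widehat\pi}\min\{H,7\alpha\ell_{\Lambda_{i,h}}(s_h)\}.$$
We have $\min\{H,7\alpha\ell\}\le7\alpha\min\{\ell,R\}+H\mathbf 1\{\ell>R\}$. By Lemma 1, each summand is therefore at most $7\sqrt{11}\,\alpha+11H/R^2\le35\alpha$. The total gap is at most $37H\alpha\le\epsilon$.

For $J$ games, observe that neither (2) nor $\nu_h$ refers to the rewards. Every iteration either finishes a game or extends a list. The same proof therefore applies with $M=mHD+J$. ∎

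### A.1 Proof of Lemma 1

Fix an iteration and a pair $(i,h)$. By (1), each of $\operatorname{tr}(\Lambda^{-1}\widehat\Sigma'_e)$ and $\operatorname{tr}(\Lambda^{-1}\widehat\Sigma_e)$ is an average of $N$ conditionally independent variables in $[0,R^2]$. Their mean is $\mu=\mathbb E_{\widehat\pi}\min\{\ell_\Lambda^2,R^2\}$.

Apply Lemma 9 with $x=\log(16mHM/\delta)$. With probability at least $1-\delta/4$, every such average in the run differs from its mean by at most
$$\sqrt{2R^2\mu x/N}+R^2x/N\le\mu/2+2R^2x/N\le(\mu+1)/2.$$
If the first average is at most $5$, then $\mu\le11$. If it exceeds $5$, then $\mu>3$ and the second average exceeds $1$. In that case
$$\det(\Lambda+\widehat\Sigma_e)\ge\det\Lambda\cdot\big(1+\operatorname{tr}(\Lambda^{-1}\widehat\Sigma_e)\big)>2\det\Lambda.$$

Each added matrix has trace at most $1$. After $yd$ additions, the AM–GM inequality therefore gives $2^y\le1+y/\lambda\le2\cdot2^{y/2}/\lambda$. Hence $yd\le D$, and the algorithm does not abort. ∎

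### A.2 Proof of Lemma 2

Fix a list and index its entries by $k\le D$. Let $\Lambda_k$ be the matrix stored in entry $k$. The decision to append an entry uses only the first batch. Given that decision and the past, the samples defining $\widehat\Sigma_k$ are therefore i.i.d. with mean $\Sigma_k$.

**First inequality.** Put $G=\Sigma_k+\Lambda_k/D$. The matrices
$$G^{-1/2}(\omega_e\phi_e\phi_e^\top+\Lambda_k/D)G^{-1/2}$$
have mean $I$, and by (1) they have norm at most $DR^2+1$. Lemma 10 and the choice of $N$ give $\widehat\Sigma_k+\Lambda_k/D\succeq\frac23G$ for all entries of all lists, with probability at least $1-\delta/8$. Equivalently, $\Sigma_k\preceq\frac32\widehat\Sigma_k+\Lambda_k/(2D)$. Summing over $k$ and using $\Lambda_k\preceq\Lambda$ yields $\Gamma\preceq2\Lambda$.

**Second inequality.** Fix $u\in\mathbb R^d$ and $q\in\mathcal Q$. Let $\chi_k$ be the indicator that
$$\|u\|_{\Lambda_k}\le2\qquad\text{and}\qquad\sum_{k'\le k}u^\top\Sigma_{k'}u\le8.$$
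This indicator is known before the second batch of entry $k$ is drawn. To each sample of that batch, associate the variable $\chi_k\omega_e\langle u,\phi_e\rangle\langle q,\phi_e\rangle$.

By (1), these variables are bounded by $2HR$ in absolute value. Their conditional variances, summed over all samples of all entries, total at most $8NH^2$. By Lemma 9, with probability at least $1-2e^{-x}$, all partial sums satisfy
$$\Big|\sum_k\chi_k\,u^\top(\widehat\Sigma_k-\Sigma_k)q\Big|\le4H\sqrt{x/N}+4HRx/N.\tag{5}$$

Take nets of radius $\alpha^2/(4DB)$ inside $\mathcal Q$ and inside the ball $\{\|u\|\le B/\alpha\}$. Their log-cardinalities are $O(d\iota)$. We may thus take $x=O(d\iota)$ and obtain (5) on both nets and for all lists, with probability at least $1-\delta/8$. Since $R\le H/\alpha$, the right side of (5) is at most $\alpha/2$.

Now let $E=\sum_k(\widehat\Sigma_k-\Sigma_k)$ be the sum over the current entries, so that $\|E\|\le D$. Take any $q\in\mathcal Q$ and any $u$ with $\|u\|_\Lambda\le1$. Then $\|u\|\le B/\alpha$. Let $u',q'$ be the nearest net points.

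Since $\|\Lambda\|\le D+1$, we have $\|u'\|_\Lambda\le2$. Together with $\Gamma\preceq2\Lambda$, this shows that all the current indicators for $u'$ equal one. Therefore
$$|u^\top Eq|\le\frac\alpha2+D\cdot\frac{\alpha^2}{4DB}\Big(B+\frac B\alpha\Big)\le\alpha.$$
Thus $\|Eq\|_{\Lambda^{-1}}\le\alpha$. Finally, $\Lambda-\Gamma=E+\lambda I$ and $\|\lambda q\|_{\Lambda^{-1}}\le\sqrt\lambda B=\alpha$. ∎

### A.3 Proof of Lemma 3

Drop the indices $i,h$ and put $\ell=\ell_\Lambda(s)$. Let $q^t\in\mathcal Q$ represent $\mathbb E_{a_{-i}\sim\pi_{-i}^t}\overline Q$. Write $\mathbb E_t$ for expectation given the rounds before $t$. Then $\mathbb E_tv^t=\Lambda^{-1}\Gamma q^t$. Because $\omega_e^2\le\omega_e$, we also have $\mathbb E_t[v^tv^{t\top}]\preceq DH^2\Lambda^{-1}\Gamma\Lambda^{-1}$.

Change coordinates by multiplying features by $\Lambda^{-1/2}$ and parameters by $\Lambda^{1/2}$. The perturbation becomes a standard Gaussian, and the features at $s$ have norm at most $\ell$. Equations (1) and (2) give
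$$\|\mathbb E_tv^t-q^t\|\le2\alpha,\qquad\mathbb E_t[v^tv^{t\top}]\preceq2DH^2I,\qquad\|v^t\|\le DHR.\tag{6}$$

**Estimation.** Let $u^t$ be any predictable vectors of norm at most $1$. By (6) and Lemma 9, with probability at least $1-2e^{-x}$,
$$\Big|\frac1T\sum_t\langle u^t,v^t-\mathbb E_tv^t\rangle\Big|\le2H\sqrt{x/\tau}+2HRx/\tau.$$
For $x\le\beta+2w$, the right side is at most $\alpha/2$.

If $w=\log A$, apply this to the at most $A$ feature directions at $s$. If $w=d$, apply it to a $1/2$-net of the unit sphere of size at most $5^d$, which loses a factor of $2$. Put $\bar q=\frac1T\sum_tq^t$ and add the bias from (6). In both cases, with probability at least $1-2e^{-\beta}$,
$$|\langle\phi(s,a),\Theta^T/T-\bar q\rangle|\le3\alpha\ell\qquad\text{for all }a.\tag{7}$$
Let $\bar\phi^t$ be the mean feature of $\pi_i^t$ at $s$. It is predictable, so with probability at least $1-2e^{-\beta}$,
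$$\frac1T\sum_t\langle\bar\phi^t,v^t-q^t\rangle\le3\alpha\ell.\tag{8}$$

**Regret.** For a standard Gaussian $\xi$, define
$$f(\theta)=\max_a\langle\phi(s,a),\theta\rangle,\qquad\Phi(\theta)=\mathbb Ef(\theta+\eta\xi),\qquad W=\mathbb Ef(\xi).$$
The Gaussian maximal inequality and $\mathbb E\|\xi\|\le\sqrt d$ give $0\le W\le\ell\sqrt{2w}$. The maximizing feature is almost surely unique, so $\bar\phi^t=\nabla\Phi(\Theta^{t-1})$.

**Lemma 5.** For every $\theta$, we have $0\preceq\nabla^2\Phi(\theta)\preceq(\ell/\eta)I$ and $\operatorname{tr}\nabla^2\Phi(\theta)\le W/\eta$. If $\gamma\ge1$ and $\|v\|\le\eta/\gamma$, then
$$\Phi(\theta+v)-\Phi(\theta)-\langle\nabla\Phi(\theta),v\rangle\le2v^\top\nabla^2\Phi(\theta)v+\eta\ell e^{-(\gamma-1)^2/2}.$$

Take $\gamma=1+\sqrt{2\log T}$. We have $\|v^t\|/\eta\le R/\sqrt\tau$. This is at most $1/\gamma$ for large $C$, because $\tau/R^2\ge C\iota$ and $\log T=O(\iota+\log C)$.

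Let $Y_t=v^{t\top}\nabla^2\Phi(\Theta^{t-1})v^t$. By (6) and Lemma 5,
$$0\le Y_t\le\eta\ell R^2/\tau,\qquad\sum_t\mathbb E_tY_t\le2DH^2TW/\eta=2\eta W.$$
Lemma 9 gives $\sum_tY_t\le4\eta W+2\beta\eta\ell R^2/\tau\le4\eta W+\eta\ell$, with probability at least $1-2e^{-\beta}$.

Now sum the inequality of Lemma 5 over $t$. Using $f\le\Phi$ and $\Phi(0)=\eta W$, we obtain
$$\frac1T\Big(f(\Theta^T)-\sum_t\langle\bar\phi^t,v^t\rangle\Big)\le\frac{9\eta W+3\eta\ell}T\le\frac{H(9\sqrt{2w}+3)}{\sqrt\tau}\,\ell\le\alpha\ell.\tag{9}$$

**Conclusion.** Equations (7), (8) and (9) imply
$$f(\bar q)\ \le\ f(\Theta^T/T)+3\alpha\ell\ \le\ \frac1T\sum_t\langle\bar\phi^t,q^t\rangle+7\alpha\ell.$$
The quantity $f(\bar q)$ is the left side of (3). Each round uses a product policy, so the average on the right equals $\mathbb E_{a\sim\widehat\pi(s)}\overline Q(s,a)$. Both quantities lie in $[0,H-h+1]$, so clipping the middle term preserves the inequalities. ∎

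### A.4 Proof of Lemma 4

Let $\nu_1$ be the initial distribution. Now fix $h<H$ and $s'\in\mathcal S_{h+1}$. Apply Assumption 1 with $V=\mathbf 1_{s'}$ and with $V=0$, and subtract. This shows that, against fixed greedy opponents, $P(s'\mid s,a)$ is linear in $\phi_i(s,a_i)$.

By Lemma 11, the admissible features of player 1 on $\mathcal S_h$ have a spanner $\{\phi_1(s^k,b^k)\}$ with at most $d$ elements. Let $a$ be an admissible joint action at $s$, and choose greedy policies for the other players that produce $a_{-1}$ there. Let $a_{-1}^k$ be the actions of these policies at $s^k$. By linearity and nonnegativity,
$$P(\cdot\mid s,a)\le2\sum_kP(\cdot\mid s^k,b^k,a_{-1}^k).$$

For $j\ge2$, let $\mathcal B_j^k$ be at most $d$ admissible actions whose features form a spanner of the admissible features of player $j$ at $s^k$. Expand the actions of players $2,\dots,m$ in these spanners, one player at a time. All actions remain admissible, so linearity applies at every expansion. We obtain
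$$P(\cdot\mid s,a)\le2^m\sum_k\ \sum_{b_{-1}\in\prod_{j\ge2}\mathcal B_j^k}P(\cdot\mid s^k,b^k,b_{-1})=:\nu_{h+1}.$$
This measure does not depend on $(s,a)$ and has mass at most $(2d)^m$. Averaging over $(s_h,a_h)$ proves the claim. ∎

### A.5 Proof of Lemma 5

The function $\Phi$ is convex. Gaussian integration by parts gives
$$\nabla^2\Phi(\theta)=\eta^{-1}\mathbb E[\nabla f(\theta+\eta\xi)\xi^\top].$$
The gradient of $f$ is almost surely one of the features at $s$. Its norm is at most $\ell$, and its inner product with $\xi$ is at most $f(\xi)$. This proves the first two claims.

For the third, let $u=v/\|v\|$ and let $\xi_\perp$ be the component of $\xi$ orthogonal to $u$. The function $\psi(z)=\mathbb Ef(\theta+\eta\xi_\perp+\eta zu)$ is convex and $\eta\ell$-Lipschitz. Hence $\psi''$ is a nonnegative measure of mass at most $2\eta\ell$.

Let $\varphi$ be the standard normal density and put $G(t)=\Phi(\theta+\eta tu)$. Then $G''(t)=\int\varphi(z-t)\,\psi''(dz)$. For $0\le t\le1/\gamma$, we have $\varphi(z-t)\le e\varphi(z)$ when $z\le\gamma$, and $\varphi(z-t)\le e^{-(\gamma-1)^2/2}$ when $z>\gamma$. Therefore
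$$G''(t)\le eG''(0)+2\eta\ell e^{-(\gamma-1)^2/2}.$$
Taylor's theorem at $t=\|v\|/\eta\le1$ completes the proof. ∎

## B Proof of Theorem 2

Let $n$ be the largest power of two with $8n\le d$. Let $k$ be the largest power of two with $k\le\min\{n,\log_2A\}$. The game has at most $6n+2\le d$ states and $O(L\log n)$ players. Throughout, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in $A$ and in $\epsilon\le d^{-8}$.

**Features.** Give every player other than the locksmiths one-hot state-action features within each step. These have dimension at most $6n+2$.

Give a locksmith the feature $\mathbf e_s\otimes(1,a)/\sqrt{k+1}$ at step 1, which has dimension at most $4n$, and the feature $\mathbf e_s$ at later steps. Fix the other players' actions. Her mean reward and every transition probability are sums of functions of single coordinates of $a\in\{\pm1\}^k$, so they are affine in $a$.

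The functions in Assumption 1 take values in $[0,4]$. An affine function on the cube with this range has a coefficient vector of norm at most $4$. Assumption 1 therefore holds with $B=4\sqrt d$, against arbitrary Markov opponents.

**The two halves of the argument.** Call the secrets *separated* if $\mathsf{name}_0,\dots,\mathsf{name}_n$ are distinct and any two keys with the same $(s,c)$ differ in more than $L/4$ positions. By Hoeffding's inequality, separation fails with probability $O(n^3e^{-L/8})=o(1)$.

For a Markov policy, let $z_v$ be the probability that its action at $x_v$ opens that vault.

**Lemma 6.** If the secrets are separated, every $\epsilon$-Markov CCE has $z_n>1/4$.

Next, put
$$N_1=\Big\lfloor\frac{k^2}{16g^2}\Big\rfloor,\qquad N_2=\Big\lfloor\frac1{16g^2}\Big\rfloor,\qquad N_0=\frac nkN_1,\qquad K=nN_0-1.$$

**Lemma 7.** For any learner that uses at most $K$ episodes, its output satisfies $\mathbb E z_n=o(1)$. The expectation includes the random secrets.

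By these lemmas and Markov's inequality, the success probability averaged over the secrets is $o(1)$. It is therefore at most $1/10$ for some fixed secrets once $d\ge d_0$. Finally, $K=\Omega(n^2k/\epsilon^2)=\Omega(d^2w/\epsilon^2)$. ∎

### B.1 Proof of Lemma 6

Fix an $\epsilon$-Markov CCE $\pi$. Because $\pi$ is Markov, the continuation value of a state does not depend on how the state was reached.

Consider a player other than a locksmith, at a state $s$ of the step where she acts. By construction, her expected return is $\Delta(s)\,a$ plus terms that do not involve her action $a$. The coefficient $\Delta(s)$ does not depend on the other players' current actions. Say that she *errs* if her action does not maximize $\Delta(s)a$.

Switching to the maximizing action everywhere gives her a nonnegative gain at each state, and the total gain is at most $2\epsilon$. Hence, for any set $U$ of states on which $|\Delta|\ge\Delta_0>0$,
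$$\Pr_\pi(\text{the episode visits }U\text{ and she errs there})\le2\epsilon/\Delta_0.\tag{10}$$

Put $\zeta=240n^2L^2\epsilon/p$. Since $n^7\le\epsilon^{-7/8}$, we have $n\zeta=O(L^2\epsilon^{1/8})=o(1)$. We may thus assume that $n\zeta\le1/4$ and $\zeta\le1/64$. Note also that every gate is visited with probability at least $p/2$.

**One bank has no near-ties.** Let $Z(u)=\sum_{v\ge u}z_v$, which is nonincreasing in $u$. We claim that some $b$ satisfies
$$|Z(u)-\rho_{b,u}|\ge\frac1{16n}\qquad\text{for all }u\in[n].\tag{11}$$
Suppose instead that (11) fails at $(0,u)$ and at $(1,u')$.

- If $u\ge u'$, then $\rho_{0,u}\ge\rho_{1,u'}+1/(8n)$, so $Z(u)>Z(u')$.
- If $u<u'$, then $\rho_{1,u'}\ge\rho_{0,u}+1/(8n)$, so $Z(u')>Z(u)$.

Both cases contradict monotonicity. Fix a bank $b$ that satisfies (11). Since $\rho_{b,u}$ increases with $u$, there is $r\in\{0,\dots,n\}$ such that $Z(u)>\rho_{b,u}$ exactly when $u\le r$.

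**The first $r$ gates fire.** At $y_{b,u}$, the judge has $\Delta=(Z(u)-\rho_{b,u})/(3n)$. By (10) and (11), her action there differs from $\mathbf 1\{u\le r\}$ with conditional probability at most $192n^2\epsilon/p$.

For a dyadic interval $I$, let $Z_I=\sum_{v:I\in\mathcal P(v)}z_v$. Then $Z(u)=\sum_{I\ni u}Z_I$, and this sum has at most $n$ terms. If $u\le r$, some $I\ni u$ therefore has $Z_I\ge1/(4n)$.

At $y_{b,u}$, courier $j$ of the team for length $|I|$ has $\Delta=\mathsf{tok}_I(j)Z_I/(3nL)$. By (10) and a union bound, this team fails to play $\mathsf{tok}_I$ there with conditional probability at most $48n^2L^2\epsilon/p$. The probability $f_u$ that $y_{b,u}$ fires when visited thus satisfies
$$|f_u-\mathbf 1\{u\le r\}|\le\zeta\qquad\text{for all }u.$$

**The namers announce $r$.** At every start state of bank $b$, namer $j$ has
$$\Delta=\frac pL\Big(\frac{\mathsf{name}_0(j)}2+\sum_uf_u\,\frac{\mathsf{name}_u(j)-\mathsf{name}_{u-1}(j)}2\Big).$$
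By telescoping, the bracket is within $n\zeta\le1/4$ of $\mathsf{name}_r(j)/2$. Apply (10) to the whole bank and take a union bound over $j$. Given a start in bank $b$, the namers play $\mathsf{name}_r$ except with probability $16L^2\epsilon/p\le\zeta$.

**The next vault is reached.** Suppose that $r<n$. Let $e_j$ be the probability that $a_{j,c}\ne\mathsf{key}_{s,c,r}(j)$, where $s$ is uniform in bank $b$, $c$ is uniform in $[k]$, and the actions follow $\pi$.

Locksmith $j$ of bank $b$ receives rewards only at the start states of that bank. Given a start there, her expected reward is at most $g(1-2e_j)+2g\zeta$. By playing $(\mathsf{key}_{s,c,r}(j))_c$ at each $s$, she would obtain at least $g-2g\zeta$. Hence
$$\tfrac12(2ge_j-4g\zeta)\le2\epsilon,\qquad\text{so}\qquad e_j\le\frac{2\epsilon}g+2\zeta\le\frac1{16}.$$

By Markov's inequality, $(a_{j,c})_j$ is close to $\mathsf{key}_{s,c,r}$ with probability at least $1/2$. By separation, it is then close to no other key for $(s,c)$. Corridor $r+1$, and therefore $x_{r+1}$, is visited with probability at least $1/8$.

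**The next vault opens.** At $x_{r+1}$, keeper $j$ has $\Delta=g\,\mathsf{code}_{r+1}(j)$. By (10), she errs there with conditional probability at most $16\epsilon/g=1/32$. Markov's inequality gives $z_{r+1}\ge3/4$.

But $z_{r+1}\le Z(r+1)\le\rho_{b,r+1}\le1/2$, a contradiction. Hence $r=n$, and $z_n=Z(n)>\rho_{b,n}>1/4$. ∎

### B.2 Proof of Lemma 7

We may assume that the learner uses exactly $K$ episodes. Append a round $K+1$ in which the keepers' string is drawn from the output policy at $x_n$ and compared with $\mathsf{code}_n$. This comparison succeeds with probability $\mathbb Ez_n$.

Each secret affects the game in only two ways. It is *tested* against a played string at most once per episode. It also enters the rewards, through either a *disclosure* or a noisy *hint*.

| Secret | A test passes when | Entry into rewards |
|---|---|---|
| $\mathsf{name}_u$ | the namers play it at step 1 | disclosed when a gate with index $u$ or $u+1$ fires |
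| $\mathsf{tok}_I$ | its team plays it at a gate with index in $I$ | disclosed when a vault $x_v$ with $I\in\mathcal P(v)$ opens |
| $\mathsf{key}_{s,c,u}$ | $(a_{j,c})_j$ is close to it at $s$ | one hint whenever $u$ is selected at $s$ |
| $\mathsf{code}_v$ | the keepers' string is close to it at $x_v$ | one hint per visit to $x_v$ |

A name or token is *guessed* if its test passes before any disclosure. A key is guessed if its test passes after at most $N_1$ earlier hints. A code is guessed if its test passes after at most $N_2$ earlier hints.

**Lemma 8.** Each secret is guessed with probability at most $\sqrt{K+1}\,e^{-L/16}$.

We have $K+1\le n^3/(16g^2)\le\epsilon^{-3}$ and $N_1\ge N_2\ge1/(32g^2)$. The following three events each have probability $1-o(1)$.

1. *No secret is guessed.* There are at most $6n^2$ secrets, so by Lemma 8 this fails with probability at most $6n^2\sqrt\epsilon$.
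2. *At most $N_2$ episodes enter a gate.* Each episode does so with conditional probability at most $3np$, and $3npK\le N_2/2$. A Chernoff bound gives failure probability at most $e^{-N_2/6}$.
3. *No start state occurs more than $N_1$ times in any $N_0$ consecutive episodes.* The mean count in such a window is at most $N_1/2$. The failure probability is at most $2nKe^{-N_1/6}$.

Assume all three events. We show by induction on $t$ that
$$\text{if the test of }\mathsf{code}_v\text{ passes in round }t\le K+1,\text{ then }t>vN_0.\tag{12}$$

The code was not guessed, so $x_v$ was visited more than $N_2$ times before round $t$. By the second event, one of these visits came through the corridor, in an episode $t'<t$. In that episode, the test of some $\mathsf{key}_{s,c,v-1}$ passed.

This key was not guessed, so $v-1$ had been selected at $s$ more than $N_1$ times before $t'$. By the third event, one such selection occurred in an episode $t''<t'-N_0$. This proves (12) when $v=1$.

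If $v>1$, the test of $\mathsf{name}_{v-1}$ passed in episode $t''$, so that name had already been disclosed. Thus a gate with index $u\ge v-1$ had fired, using a token $\mathsf{tok}_I$ with $u\in I$. That token had itself been disclosed by the opening of a vault $x_{v'}$ with $I\in\mathcal P(v')$. In particular, $v'\ge u\ge v-1$. By induction, this opening occurred after episode $(v-1)N_0$. Hence $t>t''+N_0>vN_0$, which proves (12).

Since $K+1=nN_0$, the test in the appended round fails whenever the three events hold. Therefore $\mathbb Ez_n=o(1)$. ∎

### B.3 Proof of Lemma 8

Fix a secret $\sigma$ and condition on all the others. Define a null environment in which every test of $\sigma$ is treated as failing, and $\sigma$ is replaced by zero in hints and disclosures. Let $\mathbb P_0$ be the joint law of $\sigma$ and the transcript in this environment.

Let $E$ be the event that $\sigma$ is guessed, defined under both laws by comparing the played strings with $\sigma$. Under $\mathbb P_0$, the transcript is independent of $\sigma$. By Hoeffding's inequality, a fixed string is close to $\sigma$ with probability at most $e^{-L/4}$. Hence $\mathbb P_0(E)\le(K+1)e^{-L/4}$.

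Stop the transcript at the first action that passes a test of $\sigma$, triggers its disclosure, or triggers a hint beyond the allowed number. Do not include the outcome of that action. The stopped transcript and $\sigma$ determine $E$.

Up to this stopping time, the true and null environments differ only in the hint rewards. Let $\mathcal L$ be the resulting likelihood ratio. For names and tokens, $\mathcal L=1$.

For a $\pm1$ variable with null mean $\mu$ and true mean $\mu+\Delta$, the likelihood ratio has second moment $1+\Delta^2/(1-\mu^2)$. Here $|\mu|\le g\le1/2$, so this is at most $e^{2\Delta^2}$. A hint consists of $L$ conditionally independent variables of this kind. For keys, $|\Delta|=g/k$ and there are at most $N_1$ hints. For codes, $|\Delta|=g$ and there are at most $N_2$ hints.

In both cases, iterated conditioning gives $\mathbb E_0\mathcal L^2\le e^{L/8}$. By Cauchy–Schwarz,
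$$\mathbb P(E)=\mathbb E_0[\mathcal L\mathbf 1_E]\le\sqrt{(K+1)e^{-L/4}e^{L/8}}=\sqrt{K+1}\,e^{-L/16}.\qquad∎$$

## C Auxiliary Lemmas

**Lemma 9 (Freedman, 1975).** Let $X_t$ be martingale differences with $|X_t|\le b$, whose conditional variances sum to at most $\sigma^2$. With probability at least $1-2e^{-x}$, every partial sum has absolute value at most $\sigma\sqrt{2x}+bx$. Consequently, if adapted variables $Y_t\in[0,b]$ have conditional means that sum to at most $\mu$, then $\sum_tY_t\le2\mu+2bx$ with the same probability.

**Lemma 10 (Tropp, 2012).** Let $Y_1,\dots,Y_N$ be i.i.d. $d\times d$ matrices with $0\preceq Y_j\preceq bI$ and $\mathbb EY_j=I$. Then $\frac1N\sum_jY_j\succeq\frac23I$ with probability at least $1-de^{-N/(18b)}$.

**Lemma 11 (Awerbuch and Kleinberg, 2008).** Every bounded set in $\mathbb R^d$ contains a subset of at most $d$ vectors, called a spanner, such that each member of the set is a linear combination of those vectors with coefficients in $[-2,2]$.
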